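\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\Ga}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varepsilon}
\renewcommand{\th}{\theta}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{Higher-order monotonicity of gamma tail probabilities in the shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_a$ be a gamma random variable with shape $a$ and scale $1$. Pinelis
determined the real $c$ for which $p_c(a)=\P(X_a-a>c)$ is monotonic in $a$.
For every real $c$ and every $n\ge1$, we find the exact number of zeros of
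$p_c^{(n)}$ in $(-c,\infty)$, with $p_c$ continued analytically to $a\le0$ when
$c>0$. On this interval, $1/2-p_c$ is completely monotonic if and only if
$0\le c\le1$, and $p_c-1/2$ is so if and only if $-1\le c\le-1/3$. For
$-1/3<c<0$, every derivative vanishes exactly once, so that $p_c$ has a single
turning point. We also count the zeros for $\P(X_a>b(a+c))$ with any $b>0$; for
$b>1$ the count involves implicitly defined thresholds for $c$. It follows that
each quantile of $X_a$ above the median is first convex and then concave in $a$.
\end{abstract}

\end{frontmatter}

\section{Summary and discussion}\label{intro}

Let $X_a$ be a gamma random variable with shape $a>0$ and scale $1$. For $y>0$,
the probability $\P(X_a>y)$ equals
\begin{equation}\label{eq:Q}
 Q(a,y):=1-e^{-y}\sum_{k=0}^\infty\frac{y^{a+k}}{\Ga(a+k+1)},
\end{equation}
which is analytic in $a$ on the whole real line. For $b>0$ and real $c$, put
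\[
 p(a):=p_{b,c}(a):=Q\big(a,b(a+c)\big)\quad(a>-c),\qquad p_c:=p_{1,c}.
\]
Thus $p_c(a)=\P(X_a-a>c)$ for $a>\max(0,-c)$.

Pinelis \cite{pinelis} proved that this probability increases in $a$ if $c\ge0$,
decreases if $c\le-1/3$, and is not monotonic otherwise. His theorem does not
give the number of turning points in the last case, and it does not address
higher derivatives. We settle both questions.

Below, increase and decrease are always strict. A function $f$ is completely
monotonic if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. Let $N_n$ be the number of zeros
of $p^{(n)}$ in $(-c,\infty)$, counted with multiplicity, and let
\[
 m:=\max(1,\lceil|c|\rceil).
\]

\begin{theorem}\label{th:1}
Let $b=1$ and $n\ge1$. All zeros of $p_c^{(n)}$ in $(-c,\infty)$ are simple, and
the following statements hold.
\begin{enumerate}[(I)]
\item If $c\ge0$, then $N_n=m-1$. At most $n-1$ of these zeros are positive, and
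all of them are positive when $n$ is large. Also, $p_c'>0$ on $(0,\infty)$.
\item If $c\le-1/3$, then $N_n=\min(n,m)-1$ and $p_c'<0$.
\item If $-1/3<c<0$, then $p_c^{(n)}$ has exactly one zero, $a_n(c)$. The function
$p_c$ decreases from $1$ on $(-c,a_1(c)]$ and increases to $1/2$ on
$[a_1(c),\infty)$. The zero $a_n(c)$ increases in $n$, decreases in $c$, tends to
$0$ as $c\uparrow0$, and satisfies
\begin{equation}\label{eq:asymp}
 a_n(c)\sim\frac{8(2n+1)}{405\,(c+1/3)}\quad\text{as }c\downarrow-1/3.
\end{equation}
\item On $(-c,\infty)$, the function $1/2-p_c$ is completely monotonic if
$0\le c\le1$, and $p_c-1/2$ is completely monotonic if $-1\le c\le-1/3$. For all
other $c$, neither $p_c'$ nor $-p_c'$ is completely monotonic on any half-line
$(A,\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark*}
For $c>0$, the interval $(-c,\infty)$ contains points $a\le0$, where $p(a)$ is not
a probability. Including them makes $N_n$ independent of $n$. It also explains
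the monotonicity in part (I): all $m-1$ zeros of $p_c'$ turn out to be negative.
\end{remark*}

The same method handles every slope $b>0$. For $0<\th<\pi$, let
\begin{equation}\label{eq:phi}
 \phi_b(\th):=\th-\arctan\Big(\frac1\th-\cot\th\Big)
 -\arctan\Big(\frac b\th-\cot\th\Big).
\end{equation}
For $b>1$, let $c_\infty(b):=-\sup_{0<\th<\pi}\phi_b(\th)/\th$. We shall see that
$-1/3<c_\infty(b)<0$.

\begin{theorem}\label{th:2}
Let $0<b\ne1$ and $n\ge1$.
\begin{enumerate}[(I)]
\item Suppose that $b<1$. If $c\ge0$, then $N_n=m-1$ and $p$ increases on
$(0,\infty)$. If $c<0$, then $N_n=\min(n,m)$, and $p$ first decreases and then
increases.
\item If $b>1$ and $c\ge0$, then $N_n=m$, and on $(0,\infty)$ the function $p$
first increases and then decreases.
\item For each $b>1$ there are numbers $0>c_1(b)>c_2(b)>\cdots$, converging to
$c_\infty(b)$, such that
\[
 N_n=\begin{cases}\min(n,m)-1&\text{if }c<c_n(b),\\
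 2&\text{if }c_n(b)\le c<0.\end{cases}
\]
The function $p$ decreases if $c\le c_1(b)$. It decreases, increases and then
decreases again if $c_1(b)<c<0$.
\item On $(-c,\infty)$, the function $1-p$ is completely monotonic if $b<1$ and
$0\le c\le1$, and $p$ is completely monotonic if $b>1$ and
$-1\le c\le c_\infty(b)$. In all other cases, neither $p'$ nor $-p'$ is completely
monotonic on any half-line $(A,\infty)$.
\end{enumerate}
The zeros of $p^{(n)}$ are simple, except that there is one double zero when
$b>1$ and $c=c_n(b)$.
\end{theorem}

Applying the two theorems to the tangent lines of a quantile curve gives

\begin{corollary}\label{cor:q}
Let $0<\alpha<1/2$, and define $q(a)$ for $a>0$ by $\P(X_a>q(a))=\alpha$. Then
there is $a_\alpha>0$ such that $q''>0$ on $(0,a_\alpha)$ and $q''<0$ on
$(a_\alpha,\infty)$.
\end{corollary}

The case $n=1$ of Theorem~\ref{th:1} contains the theorem of \cite{pinelis},
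which is not used in our proof. The part of that theorem with $c\ge0$ is due to
Chojnacki \cite{chojnacki}.

The case $c=0$ of Theorem~\ref{th:1}(IV) is essentially known. For natural $k$,
the difference $1/2-p_0(k)$ is the product of the completely monotonic sequence
$k^ke^{-k}/k!$ and Ramanujan's sequence. The latter was shown to be completely
monotonic by Adell and Jodr\'a \cite{adell-jodra}; see \cite{brs} for a
refinement.

Sun, Hu and Sun \cite{shs} studied $p_{b,0}$. For $b>1$ they showed that its
maximum is attained, and they located it numerically for several $b$. By
Theorem~\ref{th:2}(II), there is no other critical point.

Berg and Pedersen \cite{berg-pedersen} proved that the median of $X_a$ is convex
in $a$. Corollary~\ref{cor:q} shows that this fails for every higher quantile and
gives the shape that replaces convexity. The behavior of the quantiles as
$a\downarrow0$ and $a\to\infty$ is described in \cite{pedersen}. The constant
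$8/405$ in \eqref{eq:asymp} also appears in Choi's expansion of the median
\cite{choi}.

The proof in \cite{pinelis} uses the real solutions $w$ of $we^{1-w}=z$ with
$0<z<1$. Ours uses a pair of complex solutions with $z>1$. These form the
classical path of steepest descent, which Temme \cite{temme} used for the
asymptotics of $Q$, and Lemma~\ref{lem:rep} below is a form of his integral.
Bounding the number of zeros above by a rule of signs and below by Rolle's
theorem is familiar from the theory of bell-shaped functions; see \cite{ks}. The
new steps are the exact count of the sign changes of the kernel and the proof
that the two bounds agree.

\bigskip

The results have two direct consequences for testing. First, $p_c$ with $c>0$ is
the power function of the test for the shape parameter considered in
\cite{pinelis}. By Theorem~\ref{th:1}, it has at most one inflection point in
$(0,\infty)$, and it is concave if $c\le1$. Second, the critical value of the
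level $\alpha$ chi-square test with $\nu$ degrees of freedom is $2q(\nu/2)$. For
every $\alpha<1/2$, it is first convex and then concave in real $\nu>0$.

\section{Proofs}\label{proofs}

\subsection{An integral representation}

For $0<\th<\pi$, let
\[
 u:=1-\th\cot\th,\qquad w:=1-u+i\th=\frac{\th}{\sin\th}\,e^{i\th},
\]
\[
 \la:=b-\ln b-w+\ln w=b-1-\ln b+u+\ln\frac\th{\sin\th}.
\]
Principal branches are used throughout. Since
$u'=(\th-\sin\th\cos\th)/\sin^2\th>0$, the function $u$ increases from $0$ to
$\infty$. Hence $\la$ is positive and increasing, and $\la\sim\pi/(\pi-\th)$ as
$\th\uparrow\pi$.

For $s\ge0$, put
\[
 \om_s:=\arg(w-s)=\frac\pi2+\arctan\frac{u+s-1}\th,\qquad
 \eta:=\arg w'\in(\pi/2,\pi).
\]
We have $w'/w=(u+i\th)/\th$, whose argument is $\pi-\om_1$. Therefore
\begin{equation}\label{eq:eta}
 \eta=\th+\pi-\om_1\in(\th,\pi),\qquad \phi_b=\eta-\om_b.
\end{equation}
With $\Phi:=c\th+\phi_b$, define the kernel
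\begin{equation}\label{eq:K}
 K:=\frac1\pi\Im\Big[\Big(\frac wb\Big)^c\frac{w'}{w-b}\Big]
 =\frac1\pi\Big|\frac wb\Big|^c\,\Big|\frac{w'}{w-b}\Big|\sin\Phi.
\end{equation}

\begin{lemma}\label{lem:rep}
Let $p_\infty$ be $1$, $1/2$ or $0$ according as $b<1$, $b=1$ or $b>1$. Then, for
all $a>-c$,
\begin{equation}\label{eq:rep}
 p(a)=p_\infty-\int_0^\pi e^{-(a+c)\la}K\,d\th.
\end{equation}
Moreover, for $n\ge1$,
\begin{equation}\label{eq:G}
 G_n(a,c):=(-1)^{n-1}p^{(n)}(a)=\int_0^\pi\la^ne^{-(a+c)\la}K\,d\th.
\end{equation}
The integrals converge absolutely and tend to $0$ as $a\to\infty$.
\end{lemma}

\begin{proof}
Let $x:=a+c>0$. Let $\mathcal C$ be a positively oriented Hankel loop around
$(-\infty,0]$ on which $|z|\ge2b$. Hankel's formula states that
$x^{s-1}/\Ga(s)=\frac1{2\pi i}\int_{\mathcal C}e^{xz}z^{-s}\,dz$ for all $s$.
Inserting it into \eqref{eq:Q} and summing the geometric series, we get
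\[
 1-p(a)=\frac1{2\pi i}\int_{\mathcal C}e^{x(z-b)}\Big(\frac bz\Big)^a\frac{dz}{z-b}.
\]
Deform $\mathcal C$ into the curve $z=w(\th)$, $-\pi<\th<\pi$. This curve meets
the real axis only at $w(0)=1$. Its ends go to infinity leftwards within the
strip $|\Im z|<\pi$, where the integrand decays exponentially.

The residue at $z=b$ is $1$. If $b<1$, this pole is not crossed. If $b>1$, it is
crossed and contributes $1$. If $b=1$, we pass it on the right along a small arc,
whose contribution tends to $1/2$. So the pole contributes $1-p_\infty$ in each
case. On the curve,
\[
 e^{x(w-b)}(b/w)^a=e^{-x\la}(w/b)^c.
\]
Since $w(-\th)=\overline{w(\th)}$, combining $\th$ with $-\th$ gives
\eqref{eq:rep}.

The kernel $K$ is bounded near $0$; for $b=1$ this holds because
$w^cw'/(w-1)=1/\th+O(1)$. Near $\pi$, it grows at most like a power of
$1/(\pi-\th)$. The remaining assertions now follow by dominated convergence.
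\end{proof}

\subsection{The sign changes of the kernel}

\begin{lemma}\label{lem:h}
The function $h:=u+\th^2/u$ increases on $(0,\pi)$ from $3$ to $\infty$.
\end{lemma}

\begin{proof}
The Taylor expansion $u=\th^2/3+\th^4/45+\cdots$ gives
$h=3+2\th^2/15+\cdots$, so that $h'>0$ near $0$. Also, $h>u\to\infty$ as
$\th\uparrow\pi$. Direct differentiation shows that
\begin{equation}\label{eq:u'}
 \th u'=\th^2+u^2-u=u(h-1).
\end{equation}
Since $\th^2/u=h-u$, it follows that
\[
 \th h'=(h-u)(3-h)+u(h-1)=h(3-h)+2u(h-2).
\]
Suppose that $h'$ vanishes somewhere in $(0,\pi)$. At its first zero we have
$h>3$ and $h''\le0$. But differentiating the last display gives
$\th h''=2u'(h-2)>0$ at that point, a contradiction.
\end{proof}

By \eqref{eq:phi}, $\phi_b(\pi-)=0$, and $\phi_b(0+)$ is $\pi/2$, $0$ or $-\pi/2$
according as $b<1$, $b=1$ or $b>1$. Also,
\begin{equation}\label{eq:phi1}
 \phi_1(\th)=\frac\th3-\frac{8\th^3}{405}+O(\th^5)\quad\text{as }\th\downarrow0.
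\end{equation}

\begin{lemma}\label{lem:phi}
The following statements hold on $(0,\pi)$.
\begin{enumerate}[(i)]
\item If $b\ge1$, then $\phi_b'$ decreases to $-1$.
\item If $b\le1$, then $\phi_b/\th$ decreases to $0$. It starts from $1/3$ if
$b=1$ and from $\infty$ if $b<1$.
\item For all $b>0$ and all natural $k$, both functions $(k\pi\pm\phi_b)/\th$
decrease from $\infty$ to $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\ge0$ and $d:=s-1$. By Lemma~\ref{lem:h}, the function
\[
 |w-s|^2=\th^2+(u+d)^2=u(h+2d)+d^2
\]
increases in $\th$. Using \eqref{eq:u'}, we find that
\begin{equation}\label{eq:om}
 \frac{\partial\om_s}{\partial s}=\frac\th{|w-s|^2},\qquad
 1-\om_s'=1-\frac{\th u'-u-d}{|w-s|^2}=\frac{s(2u+d)}{uh+d(2u+d)}.
\end{equation}
In particular, $\eta'=1-\om_1'=2/h>0$. For $s=b\ge1$ we have $d\ge0$ and
\[
 \phi_b'=\frac2h+\frac b{d+hu/(2u+d)}-1.
\]
Here $u/(2u+d)$ is positive and nondecreasing, so (i) follows from
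Lemma~\ref{lem:h}.

For $b=1$, statement (ii) follows from (i) and \eqref{eq:phi1}. For $b<1$, it then
follows from the identity
\[
 \frac{\phi_b}\th=\frac{\phi_1}\th+\int_b^1\frac{ds}{|w-s|^2},
\]
which is a consequence of \eqref{eq:eta} and \eqref{eq:om}.

Similarly, since $\om_0=\th$,
\[
 \frac{k\pi-\phi_b}\th=\frac{k\pi-\eta}\th+1+\int_0^b\frac{ds}{|w-s|^2}.
\]
This decreases, because $k\pi-\eta$ is positive and decreasing. The function
$(k\pi+\phi_b)/\th$ decreases by (ii) if $b\le1$. If $b>1$, it decreases because
$k\pi+\phi_b$ is concave and has a positive limit at $0$. The limits in (ii) and
(iii) follow from \eqref{eq:phi1} and the values of $\phi_b(0+)$ and
$\phi_b(\pi-)$.
\end{proof}

Let $b>1$. Then $\phi_b>0$ near $\pi$ by (i), whereas $\phi_b/\th$ tends to
$-\infty$ at $0$ and to $0$ at $\pi$. So the supremum of $\phi_b/\th$ is positive
and attained. Since $\phi_b<\phi_1<\th/3$, we obtain $-1/3<c_\infty(b)<0$, as
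announced.

\begin{lemma}\label{lem:S}
The kernel $K$ has finitely many zeros in $(0,\pi)$ and changes sign exactly
$S:=m-1+\si$ times, where
\[
 \si:=\begin{cases}
 1&\text{if $b<1$ and $c<0$},\\
 1&\text{if $b=1$ and $-1/3<c<0$},\\
 1&\text{if $b>1$ and $c\ge0$},\\
 2&\text{if $b>1$ and $c_\infty(b)<c<0$},\\
 0&\text{otherwise}.
 \end{cases}
\]
Near $0$, the kernel is positive if $b<1$, or if $b=1$ and $c>-1/3$. It is
negative near $0$ in all other cases.
\end{lemma}

\begin{proof}
By \eqref{eq:K}, $K$ has the sign of $\sin\Phi$. The assertion about the sign near
$0$ thus follows from \eqref{eq:phi1} and the values of $\phi_b(0+)$.

For natural $k$, the equation $\Phi=\pm k\pi$ means that
$(k\pi\mp\phi_b)/\th=\pm c$. By Lemma~\ref{lem:phi}(iii), it has one root if
$\pm c>k$ and none otherwise, and $\sin\Phi$ changes sign at the root. There are
$m-1$ natural numbers $k<|c|$, so these roots give $m-1$ sign changes.

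It remains to show that $\Phi$ itself has finitely many zeros and $\si$ sign
changes. For $b\le1$, this is immediate from Lemma~\ref{lem:phi}(ii). For $b>1$,
the function $\Phi$ is strictly concave and is negative near $0$. If $c\ge0$, it
is positive near $\pi$ and so has exactly one zero. If $c<0$, it is negative near
$\pi$, and it takes a positive value if and only if $c>c_\infty(b)$. So it has two
zeros, both sign changes, if $c_\infty(b)<c<0$. If $c\le c_\infty(b)$, it has at
most one zero and no sign change.
\end{proof}

The next lemma transfers this information from $K$ to $p$. Its first part is
Laguerre's rule of signs for Laplace transforms; see
\cite[Part Five, Chapter~1]{polya-szego}. We include the short proof.

\begin{lemma}\label{lem:G}
Let $n\ge1$.
\begin{enumerate}[(i)]
\item $N_n\le S$.
\item For all large $a$, the sign of $G_n(a,c)$ is the sign of $K$ near $0$.
\item Given $A>-c$, the function $p^{(n)}$ changes sign $S$ times in $(A,\infty)$
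if $n$ is large enough.
\item $\partial G_n(a,c)/\partial c>0$ if $-1\le c\le0$ and $a>-c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x:=a+c$.

(i) Consider $L(x)=\int_0^\pi e^{-x\la}f\,d\th$, where $f$ is the product of $K$
and a nonzero polynomial in $\la$. If $f$ does not change sign, then $L$ has no
zeros. If $f$ changes sign at $\th_1$, then
\[
 e^{-x\la(\th_1)}\frac d{dx}\big(e^{x\la(\th_1)}L(x)\big)
 =\int_0^\pi e^{-x\la}\big(\la(\th_1)-\la\big)f\,d\th,
\]
and the new integrand has one sign change fewer. By Rolle's theorem and
induction, the number of zeros of $L$, with multiplicity, is at most the number
of sign changes of $f$. Now take $f=\la^nK$.

(ii) Choose $\delta>0$ such that $K\ne0$ on $(0,2\delta]$. The part of the integral
\eqref{eq:G} over $(0,2\delta)$ has modulus at least $Ce^{-x\la(\delta)}$ for some
$C>0$. The rest is $O(e^{-x\la(2\delta)})$ as $x\to\infty$.

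(iii) Let $K(\th_0)\ne0$ and $F:=\la e^{-\la/\la(\th_0)}$. For $x=n/\la(\th_0)$ we
have $G_n=\int_0^\pi F^nK\,d\th$. The function $F$ increases up to $\th_0$ and
decreases afterwards, and $FK$ is integrable. Take a small neighborhood $U$ of
$\th_0$ on which $K\ne0$, and let $\mu<F(\th_0)$ be the supremum of $F$ outside
$U$. As $n\to\infty$, the integral outside $U$ is $O(\mu^n)$, while
$\mu^{-n}|\int_UF^nK\,d\th|\to\infty$. So $G_n$ has the sign of $K(\th_0)$ at this
$x$ for all large $n$. Apply this to $S+1$ points at which the signs of $K$
alternate, and use (i).

(iv) Since $e^{-c\la}(w/b)^c=e^{c(w-b)}$, differentiation in $c$ cancels the
denominator $w-b$ in \eqref{eq:K}. Hence
\[
 \frac{\partial G_n}{\partial c}
 =\frac1\pi\int_0^\pi\la^ne^{-x\la}\Big|\frac wb\Big|^c\,|w'|\sin(c\th+\eta)\,d\th.
\]
By \eqref{eq:eta}, $0<c\th+\eta<\pi$ for $-1\le c\le0$.
\end{proof}

\subsection{Proof of part (I) of Theorem~\ref{th:1} (and of parts (I) and (II) of
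Theorem~\ref{th:2} for $c\ge0$)}\label{ss:pos}

Let $c\ge0$. Then $\si=1$ if $b>1$, and $\si=0$ otherwise. By \eqref{eq:Q},
$Q(-j,y)=0$ for $j=0,1,\dots$. If $c>0$, then $p$ therefore vanishes at the $m$
points $0,-1,\dots,1-m$, all of which lie in $(-c,\infty)$. If $c=0$, then $m=1$,
and $p(0+)=0$ because $(ba)^a\to1$ as $a\downarrow0$. In both cases, Rolle's
theorem shows that $p^{(n)}$ has at least $m-n$ distinct negative zeros.

If $b>1$, then $p(0+)=p(\infty)=0$, so $p'$ also has a positive zero. Thus $p'$ has
at least $S=m-1+\si$ distinct zeros. For $n\ge1$, the function $p^{(n+1)}$
vanishes between any two zeros of $p^{(n)}$. It also vanishes to the right of the
last one, because $p^{(n)}(\infty)=0$. Hence every $p^{(n)}$ has at least $S$
distinct zeros. By Lemma~\ref{lem:G}(i), $N_n=S$ and all the zeros are simple.

At most $S-(m-n)=n-1+\si$ of these zeros are positive, and by
Lemma~\ref{lem:G}(iii) all are positive for large $n$. In particular, $p'$ has
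exactly $\si$ positive zeros. By Lemmas~\ref{lem:S} and \ref{lem:G}(ii), $p'(a)$
is positive for large $a$ if $b\le1$ and negative if $b>1$. This gives the stated
monotonicity patterns.

\subsection{Proof of parts (II) and (III) of Theorem~\ref{th:1} (and of part (I)
of Theorem~\ref{th:2} for $c<0$)}\label{ss:neg}

Let $c<0$ and $x:=a+c$. By \eqref{eq:Q}, $1-p(a)=x^aH(a,x)$, where $H$ is entire
in both variables and $H(a,0)=b^a/\Ga(a+1)$. In particular, $p((-c)+)=1$.
Differentiation of $p$ corresponds to applying $\partial_a+\partial_x$. After $n$
applications, every term is $x^{a-j}\ln^lx$ times an entire function, with
$j+l\le n$. The only term with $j=n$ is $H\,\partial_x^nx^a$. Hence
\begin{equation}\label{eq:edge}
 G_n(a,c)=-x^{a-n}\Big(\frac{b^a}{\Ga(a)}\prod_{j=1}^{n-1}(j-a)+o(1)\Big)
 \quad\text{as }x\downarrow0,
\end{equation}
uniformly over bounded sets of $a>0$. If $1\le n<m$, then $n<|c|$, and so
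$p^{(n)}((-c)+)=0$.

In the rest of this subsection assume that $\si\le1$. Let $D_n$ be the number of
distinct zeros of $p^{(n)}$. We claim that $D_1\ge\si$. Indeed, $p'$ is negative
somewhere, since $p<1=p((-c)+)$. If $\si=1$, then $K>0$ near $0$, so $p'(a)>0$ for
large $a$, and the claim follows.

The zeros of $p^{(n)}$ divide $(-c,\infty)$ into $D_n+1$ open intervals. By Rolle's
theorem, $p^{(n+1)}$ vanishes in each of them, except possibly in the leftmost one
when $n\ge m$. In addition, a zero of $p^{(n)}$ of multiplicity $r\ge2$ is a zero of
$p^{(n+1)}$ of multiplicity $r-1$. Thus $D_n$ and $N_n$ are nondecreasing in $n$,
and each gains at least $1$ in the step from $n$ to $n+1$ when $n<m$. Using
$D_1\ge\si$ and $N_{\max(n,m)}\le S$, we get
\[
 \si+\min(n,m)-1\le D_n\le N_n\le S-\big(m-\min(n,m)\big).
\]
The two outer expressions are equal. So all zeros are simple, and
\begin{equation}\label{eq:count}
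 N_n=\min(n,m)-1+\si\qquad(c<0,\ \si\le1).
\end{equation}
If $\si=0$, then $p'<0$. If $\si=1$, then $p'$ changes sign once, from $-$ to $+$.
This proves Theorem~\ref{th:1}(II) and the first two assertions of
Theorem~\ref{th:1}(III), and it completes the proof of Theorem~\ref{th:2}(I).

Now let $b=1$ and $-1/3<c<0$. The Rolle argument above gives
$a_{n+1}(c)>a_n(c)$. By Lemma~\ref{lem:G}(ii),
\begin{equation}\label{eq:sign}
 G_n(a,c)\text{ has the sign of }a-a_n(c).
\end{equation}
Together with Lemma~\ref{lem:G}(iv), this shows that $a_n(c)$ decreases in $c$. For
each $a>0$ we have $G_n(a,0)>0$ by Lemma~\ref{lem:S}. By continuity, $a_n(c)<a$ for
$c$ close to $0$. Hence $a_n(0-)=0$.

To prove \eqref{eq:asymp}, put $\vp:=c+1/3$. By \eqref{eq:K} and \eqref{eq:phi1},
\[
 \la=\frac{\th^2}2+O(\th^4),\qquad
 \pi K=\vp-\frac{8\th^2}{405}+O(\vp\th^2+\th^4)
\]
as $\th\downarrow0$, uniformly in $c\in(-1/3,0)$. Fix $y>0$, take $x=y/\vp$ in
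\eqref{eq:G}, and let $\vp\downarrow0$. The integral outside a fixed small
neighborhood of $0$ is exponentially small in $1/\vp$. Inside it, substitute
$\th=t\sqrt\vp$. Dominated convergence yields
\[
 \pi\vp^{-n-3/2}\,G_n(y/\vp-c,c)\longrightarrow
 \int_0^\infty\Big(\frac{t^2}2\Big)^n\Big(1-\frac{8t^2}{405}\Big)e^{-yt^2/2}\,dt.
\]
Integration by parts shows that this limit has the sign of $y-8(2n+1)/405$. By
\eqref{eq:sign}, $\vp\,(a_n(c)+c)\to8(2n+1)/405$, which gives \eqref{eq:asymp}.

\subsection{Proof of part (III) of Theorem~\ref{th:2}}

Fix $b>1$ and write $c_\infty:=c_\infty(b)$. If $c\le c_\infty$, then $\si=0$, so
\eqref{eq:count} applies and $p'<0$. Note also that $G_n(\cdot,c_\infty)<0$, by
Lemma~\ref{lem:S}.

Let $c_\infty<c<0$. Then $m=1$ and $N_n\le2$. By \eqref{eq:edge} and
Lemma~\ref{lem:G}(ii), the function $G_n(\cdot,c)$ is negative near both ends of
$(-c,\infty)$. So it is of exactly one of the following types:
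\begin{enumerate}[(A)]
\item it is negative everywhere;
\item it has one double zero and is negative elsewhere;
\item it has two simple zeros and is positive exactly between them.
\end{enumerate}
By Subsection~\ref{ss:pos}, $G_n(\cdot,0)$ has a simple zero and hence takes a
positive value. So type (C) occurs for $c$ close to $0$. Let $c_n=c_n(b)$ be the
infimum of those $c\in(c_\infty,0)$ for which it occurs. By
Lemma~\ref{lem:G}(iv), type (B) or (C) at some $c$ forces type (C) on all of
$(c,0)$. Hence the type is (C) for $c_n<c<0$ and (A) for $c_\infty<c<c_n$.

It remains to consider $c=c_n$. The sets $\{a>-c\colon G_n(a,c)\ge0\}$ with
$c_n<c<0$ are nonempty compact intervals, and they shrink as $c$ decreases. So
they have a common point $a^*\ge-c_n$. If $a^*=-c_n$, then $0<a^*<1/3$, and
\eqref{eq:edge} gives $G_n(a^*,c)<0$ for $c$ slightly above $c_n$, a
contradiction. Thus $a^*>-c_n$, and $G_n(a^*,c_n)\ge0$ by continuity. This shows
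that $c_n>c_\infty$ and that the type at $c_n$ is not (A). Nor is it (C), because
that type would persist for slightly smaller $c$. So the type at $c_n$ is (B).

For $c=c_n$, the double zero of $p^{(n)}$ is a simple zero of $p^{(n+1)}$. So
$G_{n+1}(\cdot,c_n)$ is of type (C), and $c_{n+1}<c_n$. Finally, by
Lemma~\ref{lem:G}(iii), each $c\in(c_\infty,0)$ gives type (C) for all large $n$.
Hence $c_n\to c_\infty$. The assertions about the monotonicity of $p$ follow,
since $G_1=p'$.

\subsection{Proof of part (IV) of Theorems~\ref{th:1} and \ref{th:2}}

By Lemma~\ref{lem:S}, $S=0$ if and only if $|c|\le1$ and $\si=0$. This happens in
exactly three cases:
\begin{itemize}
\item $b\le1$ and $0\le c\le1$, where $K\ge0$;
\item $b=1$ and $-1\le c\le-1/3$, where $K\le0$;
\item $b>1$ and $-1\le c\le c_\infty(b)$, where $K\le0$.
\end{itemize}
By \eqref{eq:rep}, $p_\infty-p$ is completely monotonic in the first case, and
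$p-p_\infty$ is so in the other two. In all remaining cases $S\ge1$. Then, by
Lemma~\ref{lem:G}(iii), some derivative of $p$ changes sign on any given half-line
$(A,\infty)$. Both theorems are now proved.

\subsection{Proof of Corollary~\ref{cor:q}}

For $a,y>0$ we have $\partial_yQ(a,y)<0$. Also, $\partial_aQ(a,y)>0$, since it is
the covariance of $\ln X_a$ and the indicator of $\{X_a>y\}$. By the implicit
function theorem, $q$ is smooth and $q'>0$.

Suppose that $q''(a_0)=0$. Write the tangent line to $q$ at $a_0$ as
$\ell(a)=b(a+c)$, so that $b>0$ and $a_0>-c$. For $a$ near $a_0$,
\[
 p_{b,c}(a)-\alpha=Q(a,\ell(a))-Q(a,q(a))=\big(q(a)-\ell(a)\big)g(a),
\]
where $g(a):=-\int_0^1\partial_yQ\big(a,(1-t)\ell(a)+tq(a)\big)\,dt$ is smooth and
positive. Hence
\[
 p'(a_0)=p''(a_0)=0,\qquad p'''(a_0)=q'''(a_0)\,g(a_0).
\]
By Theorems~\ref{th:1} and \ref{th:2}, $p'$ has a multiple zero only when $b>1$ and
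$c=c_1(b)$. In that case $p'\le0$ and the zero is exactly double, so that
$p'''(a_0)<0$. Thus $q'''<0$ at every zero of $q''$. Consequently, $q''$ has at
most one zero, and it passes there from positive to negative values.

It remains to show that $q$ is neither concave nor convex on $(0,\infty)$. For
every $b>0$ we have $\P(X_a>ba)=p_{b,0}(a)\to0$ as $a\downarrow0$. Hence
$q(a)/a\to0$ as $a\downarrow0$, which is impossible for a positive concave
function. If $q$ were convex, then $q(a)/a$ would be nondecreasing, since
$q(0+)=0$. This ratio tends to $1$ as $a\to\infty$, by the law of large numbers. We
would then have $q(a)\le a$, and so $p_0(a)\le\alpha<1/2$, for all $a>0$. This
contradicts $p_0(\infty)=1/2$. \qed

\end{document}
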